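# An Elementary Proof of the Quantum No-Free-Lunch Theorem for Entangled Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Wang et al. bounded the prediction error of learning a random unitary from entangled training states and finitely many measurements. Their argument combines a local packing, concentration of measure, hypothesis testing, Fano's inequality and Holevo's theorem. Here we obtain the theorem from the invariance of Haar measure and the Cauchy–Schwarz inequality. Invariance on the input side limits what the training states can reveal, and invariance on the output side limits what the measurements can extract. The proof involves no discretization and no entropy. It also improves the constants, removes a logarithm, and applies to the exact measurement statistics as well as to their Gaussian approximation.**

## INTRODUCTION

No-free-lunch (NFL) theorems bound the error of every learner, averaged over all targets. Poland, Beer and Osborne proved one for learning unitaries [1]. Sharma et al. showed that the bound drops when the training states are entangled with a reference system [2]. Both works assume that the learner reproduces the training outputs perfectly.

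Wang, Du, Tu, Luo, Yuan and Tao [3] considered a learner who sees only $m$ measurement outcomes for each of $N$ training states of Schmidt rank $r$. In dimension $d$, their bound is governed by the smaller of two quantities, of orders $Nr\log d$ and $Nm/(rd)$. These move in opposite directions as $r$ grows, an effect they call the *transition role* of entangled data. Their proof replaces the unitary group by a finite set and estimates the information carried about an element of that set.

In this work, we keep the group and use its symmetry. Rotating the subspace that the inputs miss gives the first quantity, in the spirit of Refs. [1,2]. One integration by parts gives the second, in the spirit of the van Trees inequality [4]. Apart from the first two moments of a Haar-random vector, every ingredient is proved below.

## RESULTS

Let $d=2^n$, let $U$ be a Haar-random unitary on $n$ qubits, and let $O$ be a rank-one projector. The learner wants to predict $f_U(\psi)=\langle\psi|U^\dagger OU|\psi\rangle$. Its training set $\mathcal S$ contains $N$ random bipartite states of Schmidt rank $r$. Each is labelled by the mean of $m$ measurements of $O$, made after $U$ has acted on the first subsystem. The learner returns a unitary $V_{\mathcal S}$, whose risk is
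$$
R=\int \mathrm d\psi\,\big(f_U(\psi)-f_{V_{\mathcal S}}(\psi)\big)^2 ,
$$
with $\mathrm d\psi$ the Haar measure on $n$-qubit states. Supplementary Note 2 specifies the model, and Supplementary Note 3 contains the formal statement and proof of the next theorem.

**Theorem 1** (Quantum NFL theorem, informal). Every learner satisfies
$$
\mathbb E R\ \ge\ \frac{2}{d(d+1)}\max\left\{1-\frac{Nr+1}{d},\ \ \frac{d(d-2)}{d^2+2Nm/(r+1)}\right\}. \tag{1}
$$

The first entry of the maximum decreases with $r$ and the second increases with $r$, which is the transition. Eqn. (1) implies the main theorem of Ref. [3] with its stated constants, and it needs no hypothesis on the training error. Moreover, for $n\ge2$ and $\delta\le1/4$, it shows that a risk of $2\delta/(d(d+1))$ costs $Nm=\Omega(rd^2/\delta)$ queries.

The argument also applies when the labels come from a positive operator-valued measure (POVM); see Supplementary Note 4.

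**Theorem 2** (Generic measurements, informal). Let $O$ have rank one, and suppose that each shot is a nonadaptive $\ell$-outcome POVM on the $n$-qubit system. Then Eqn. (1) holds with $2Nm/(r+1)$ replaced by
$$
2Nm\left(\frac{2}{r+1}+\frac{\min\{\ell,d\}}{d}\right). \tag{2}
$$

This quantity never exceeds $4Nm$. Hence $\Omega(d^2/\delta)$ queries are needed however many outcomes the POVM has.

## DISCUSSION

The proof traces the two effects of entanglement to two features of the reduced input state. Its *rank* bounds the dimension of the subspace that is probed. Its *purity* bounds the sensitivity of one shot to a rotation of the target. Increasing $r$ raises the rank and lowers the purity.

Like the results of Ref. [3], ours are lower bounds, and we do not claim that both entries of Eqn. (1) are attained. Ref. [3] also states its secondary theorem on POVMs for observables of higher rank, in terms of an unevaluated packing number. That case is not treated here.

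## METHODS

**Proof sketch.** The risk is proportional to $1-F$, where $F$ is the mean fidelity between the pure states $U^\dagger OU$ and $V_{\mathcal S}^\dagger OV_{\mathcal S}$. We bound $F$ in three parts.

Part (I): The inputs occupy at most $Nr$ dimensions. Rotating the remaining ones leaves the data unchanged, so $F\le(Nr+1)/d$.

Part (II): The derivative of a function along a rotation has Haar average zero. Applied to the likelihood times a quadratic function, this gives $(dF-1)^2\le JF(1-F)$, where $J$ is the mean square of the logarithmic derivative of the likelihood.

Part (III): Each shot contributes at most the mean purity $2/(r+1)$ to $J$.

---

# Supplementary Notes

**Roadmap.** Note 1 fixes notation and reviews earlier work, and Note 2 defines the learning problem. Note 3 proves Theorem 1. Note 4, which is not needed for the main theorem, proves Theorem 2.

## 1. Preliminaries

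### A. Notation

Fix an orthonormal basis $e_1,\dots,e_d$ with $O=|e_1\rangle\langle e_1|$. Coordinates and matrix entries refer to this basis, and sums over $k$ run from $2$ to $d$. Logarithms have base 2. An unadorned $\mathbb E$ averages over the target, the inputs and the labels. Global phases of $U$ affect neither the data nor the risk, so we may take $U$ to be Haar distributed on $\mathbb U(d)$ instead of $\mathbb{SU}(d)$.

### B. Haar integration

For a Haar-random unit vector $\psi\in\mathbb C^d$ and a Hermitian matrix $A$,
$$
\mathbb E_\psi|\psi\rangle\langle\psi|=\frac{\mathbb I}{d},\qquad 
\mathbb E_\psi\langle\psi|A|\psi\rangle^2=\frac{(\operatorname{Tr}A)^2+\operatorname{Tr}A^2}{d(d+1)}. \tag{3}
$$

For a smooth function $\phi$ on $\mathbb U(d)$ and an anti-Hermitian matrix $X$, put $D_X\phi(U)=\frac{\mathrm d}{\mathrm dt}\phi(e^{tX}U)\big|_{t=0}$. Then $D_X$ obeys the product rule, and
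$$
D_XU=XU,\qquad D_XU^\dagger=-U^\dagger X,\qquad \mathbb E_U D_X\phi=0. \tag{4}
$$
The last identity holds because $\mathbb E_U\phi(e^{tX}U)$ does not depend on $t$. Extend $X\mapsto D_X$ complex-linearly to all matrices. The product rule and Eqn. (4) are linear in $X$, so they remain true. We write $D_k$ for $D_X$ with $X=|e_1\rangle\langle e_k|$.

### C. Related work

**Quantum NFL theorems.** The idea that a random target remains random outside the span of the inputs is due to Refs. [1,2], and Lemma 1 adapts it. Later work on learning under a fixed observable [5] assumes perfect training. We know of no proof of the finite-measurement theorem other than that of Ref. [3].

**Techniques employed in the proof.** Ref. [3] builds on the packing approach to tomography lower bounds of Lowe and Nayak [6], whose results include the $d^2/\delta$ scaling for pure states under two-outcome measurements. The continuum Fano inequality [7] can replace a packing, but it still requires estimates of volume and of mutual information.

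We use instead the mechanism behind the van Trees inequality [4], namely integration by parts followed by Cauchy–Schwarz. Gill and Massar [8] and Gill [9] applied that inequality to state estimation. Jupp [10] gave a version on manifolds, and Wahl [11] gave one for models equivariant under the orthogonal group. Nayak and Zhou [12] apply it to rotations of the support of a state, using local coordinates and a truncated Gaussian prior. Lemma 2 is an inequality of this family. For the Haar prior and the fidelity loss it has a direct proof, with no localization and no boundary terms.

## 2. Problem setup

**Inputs.** The training states $|\psi_j\rangle=\sum_{a=1}^r\sqrt{c_{ja}}\,|\xi_{ja}\rangle|\zeta_{ja}\rangle$ are drawn independently of each other and of $U$. Following Ref. [3], the two Schmidt frames are Haar random, and the $c_{ja}$ are the squared moduli of the coordinates of an independent Haar vector in $\mathbb C^r$. Let $\sigma_j$ be the reduced state on the first subsystem. We use only
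$$
\operatorname{rank}\sigma_j\le r,\qquad \kappa:=\mathbb E\operatorname{Tr}\sigma_j^2=\frac2{r+1},
$$
where the value of $\kappa$ comes from Eqn. (3) in dimension $r$.

**Labels.** Put $\tau_j=U\sigma_jU^\dagger$ and $u_j=\operatorname{Tr}(O\tau_j)$. Given $U$ and the inputs, the labels $o_j$ are independent, with means $u_j$ and variances $v_j$. We treat two models.

- *Exact model:* $mo_j$ is binomial with parameters $(m,u_j)$, so $v_j=u_j(1-u_j)/m$.
- *Gaussian model* (Assumption 1 of Ref. [3]): $o_j$ is normal, with the constant variance $v_j=\mathbb E[u_j(1-u_j)]/m$.

**Risk.** The hypothesis $V_{\mathcal S}$ is any measurable function of $\mathcal S=\{(\psi_j,o_j)\}_{j=1}^N$. Randomized learners are covered by conditioning on their seed. Define
$$
\mu=U^\dagger e_1,\qquad \nu=V_{\mathcal S}^\dagger e_1,\qquad F=\mathbb E|\langle\mu|\nu\rangle|^2 .
$$
Taking $A=|\mu\rangle\langle\mu|-|\nu\rangle\langle\nu|$ in Eqn. (3) gives
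$$
\mathbb E R=\frac{2(1-F)}{d(d+1)}. \tag{5}
$$

*Remark.* Ref. [3] defines the averaged risk with a Haar-random target, as we do. Its formal statement also draws the target from a finite packing, and its proof identifies the two averages. They do agree if the packing is placed by a Haar rotation unknown to the learner, and our theorem covers that case.

For a fixed finite set known to the learner, no positive bound can hold uniformly in $m$. Indeed, already for $N=r=1$, the candidates almost surely have distinct values of $u_1$, so choosing the one nearest to $o_1$ drives the risk to zero as $m\to\infty$. The theorem must therefore be read with the Haar average.

## 3. Quantum NFL theorem for projective measurements (Theorem 1)

### A. Bounding the average fidelity

Let $L$ be the likelihood of the labels given $U$ and the inputs. It is a smooth, nonnegative function of $U$. Define
$$
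s_k=\frac{D_kL}{L},\qquad J=\sum_k\mathbb E|s_k|^2 .
$$
A zero of $L$ is a minimum, so $D_kL=0$ there, and we set $s_k=0$.

**Lemma 1** (Limit set by the inputs). $F\le (Nr+1)/d$.

**Lemma 2** (Limit set by the measurements). $(d^2+J)(1-F)\ge d(d-2)$.

**Lemma 3** (Upper bound on $J$). In both models, $J\le Nm\kappa$.

**Theorem 3** (Formal statement of Theorem 1). In either model of Note 2, Eqn. (1) holds for every learner and all $n,N,m\ge1$ and $1\le r\le d$. Consequently, for every $0<\tilde\varepsilon\le1$,
$$
\mathbb E R\ge\frac{2\tilde\varepsilon^2}{d(d+1)}\left(1-\frac{N\min\Big\{\frac{2m\tilde\varepsilon^2}{r(d+1)},\ r\Big\}+2}{d}\right). \tag{6}
$$
In particular, whenever $c_2=\min\{(1-2\tilde\varepsilon)^2,(64\tilde\varepsilon^2-1)^2\}$ is nonzero,
$$
\mathbb E R\ge\frac{\tilde\varepsilon^2}{8d(d+1)}\left(1-\frac{N\min\Big\{\frac{128m\tilde\varepsilon^2}{r(d+1)},\ r\log d\Big\}+16\log2}{d\,c_2}\right). \tag{7}
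$$

Eqn. (7) is the formal main theorem of Ref. [3], where the proof takes $1/8<\tilde\varepsilon<\sqrt2/8$.

### B. Proof of Theorem 3

Substituting Lemmas 1–3 into Eqn. (5) gives Eqn. (1). Next we claim that
$$
1-F\ \ge\ \tilde\varepsilon^2\left(1-\frac{\min\{\tilde\varepsilon^2J/d,\ Nr\}+2}{d}\right). \tag{8}
$$
This is clear if $1-F\ge\tilde\varepsilon^2$. Otherwise, Lemma 2 gives $1-F\ge1-2/d-\tilde\varepsilon^2J/d^2$. Together with Lemma 1, this shows that $1-F$ is at least the bracket in Eqn. (8). The claim follows because $1-F\ge\tilde\varepsilon^2(1-F)$.

Eqn. (6) follows from Eqn. (8), Lemma 3 and $(r+1)d\ge r(d+1)$. Eqn. (7) is trivial if its bracket is negative. Otherwise, since $c_2\le1$, both its bracket and its prefactor are at most those of Eqn. (6). ∎

*Remark.* The informal theorem of Ref. [3] has different constants. Its prefactor is $\Omega(\tilde\varepsilon^2/d^2)$ and its bracket is $1-N\min\{m\tilde\varepsilon^2/(128dr),\,rn\}/(dc_2)$. This version follows too. If $n\ge2$ and the bracket is positive, then $Nr+1\le d/2$ or $J\le256d^2/\tilde\varepsilon^2$. In either case, Lemmas 1 and 2 give $1-F\ge\tilde\varepsilon^2/514$.

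### C. Proof of Lemma 1: rotating the unprobed subspace

Condition on the inputs. Let $\Pi$ project onto the span of the supports of the $\sigma_j$, and let $q\le Nr$ be its rank. We may assume $q<d$. Let $T$ act as the identity on this span and as an independent Haar unitary on its orthogonal complement.

Since $T\sigma_jT^\dagger=\sigma_j$, the pairs $(UT,\mathcal S)$ and $(U,\mathcal S)$ have the same law. Hence $F=\mathbb E|\langle\mu|T|\nu\rangle|^2$. For every unit vector $\nu$,
$$
\mathbb E_T\,T|\nu\rangle\langle\nu|T^\dagger
=\Pi|\nu\rangle\langle\nu|\Pi+\|(\mathbb I-\Pi)\nu\|^2\,\frac{\mathbb I-\Pi}{d-q}
\ \preceq\ \Pi+\frac{\mathbb I-\Pi}{d-q}.
$$
The last operator depends only on the inputs and has trace $q+1$. As $\mathbb E_U|\mu\rangle\langle\mu|=\mathbb I/d$, we obtain $F\le(q+1)/d$. ∎

### D. Proof of Lemma 2: integrating by parts

Put $z=U\nu$. This is a unit vector, and $F=\mathbb E|z_1|^2$. Fix a value of $\mathcal S$, which fixes $\nu$. Eqn. (4) gives $D_kz_1=z_k$ and $D_k\bar z_k=-\bar z_1$, so
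$$
0=\mathbb E_U\,D_k(Lz_1\bar z_k)=\mathbb E_U\Big[L\big(s_kz_1\bar z_k+|z_k|^2-|z_1|^2\big)\Big].
$$
Now sum over $k$, integrate over the labels, and average over the inputs. Fubini's theorem applies because the labels either take finitely many values or have Gaussian tails uniformly in $U$. The result is
$$
dF-1=\sum_k\mathbb E[s_kz_1\bar z_k].
$$
By Cauchy–Schwarz and $\mathbb E|z_1|^4\ge F^2$,
$$
(dF-1)^2\le J\,\mathbb E\big[|z_1|^2(1-|z_1|^2)\big]\le JF(1-F).
$$
In particular, $F>0$. The left side is at least $F(d^2F-2d)$, so $d^2F-2d\le J(1-F)$, which rearranges to the claim. ∎

### E. Proof of Lemma 3: bounding $J$ by the purity

We need one inequality, proved by the symmetrization familiar from Chebyshev's sum inequality.

**Lemma 4.** Let $\sigma$ be a density matrix, let $M\succeq0$ be nonzero, and put $\tau=U\sigma U^\dagger$. Then
$$
\mathbb E_U\frac{\operatorname{Tr}(M\tau^2)}{\operatorname{Tr}(M\tau)}\le\operatorname{Tr}\sigma^2 .
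$$

*Proof.* Diagonalize $\sigma=\sum_ac_a|\xi_a\rangle\langle\xi_a|$ with all $c_a>0$. The variables $x_a=\langle\xi_a|U^\dagger MU|\xi_a\rangle$ are almost surely positive, and by Haar invariance their joint law is symmetric. Let $p=\sum_ac_ax_a=\operatorname{Tr}(M\tau)$, and let $p_{ab}$ be the same sum with $x_a$ and $x_b$ exchanged. Since $\sum_ac_a=1$,
$$
\operatorname{Tr}(M\tau^2)-p\operatorname{Tr}\sigma^2=\sum_{a<b}c_ac_b(c_a-c_b)(x_a-x_b)=\sum_{a<b}c_ac_b\,(p-p_{ab}).
$$
Divide by $p$ and average. Each term on the right becomes nonpositive, because symmetry gives $\mathbb E_U[p_{ab}/p]=\frac12\mathbb E_U[p_{ab}/p+p/p_{ab}]\ge1$. ∎

*Proof of Lemma 3.* Almost surely $0<u_j<1$. In both models, the logarithmic derivative of the likelihood of $o_j$ with respect to $u_j$ is $(o_j-u_j)/v_j$. Eqn. (4) gives $D_ku_j=(\tau_j)_{k1}$. Hence
$$
s_k=\sum_{j=1}^N\frac{o_j-u_j}{v_j}\,(\tau_j)_{k1}.
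$$
Given $U$ and the inputs, these summands are independent and have mean zero. Put $w_j=\operatorname{Tr}(O\tau_j^2)$, so that $\sum_k|(\tau_j)_{k1}|^2=w_j-u_j^2$. Then
$$
J=\sum_{j=1}^N\mathbb E\,\frac{w_j-u_j^2}{v_j}.
$$

In the exact model, $w_j\le u_j$ gives $w_j-u_j^2\le w_j(1-u_j)$. The $j$-th term is thus at most $m\,\mathbb E[w_j/u_j]$, which is at most $m\kappa$ by Lemma 4.

In the Gaussian model, $v_j$ is constant and $\mathbb Ew_j=\kappa/d=\kappa\,\mathbb Eu_j$. Since $\kappa\le1$, we get $\mathbb E[w_j-u_j^2]\le\kappa\,\mathbb E[u_j-u_j^2]=m\kappa v_j$. ∎

## 4. Quantum NFL theorem for generic measurements (Theorem 2)

Suppose now that each of the $m$ copies of $\tau_j$ is measured with a POVM having at most $\ell$ outcomes, and that the learner sees all the outcomes. The POVMs may differ between shots but are fixed in advance. The observable $O$ still has rank one.

**Theorem 4** (Formal statement of Theorem 2). Eqn. (1) holds with $2Nm/(r+1)$ replaced by the quantity (2). Moreover, for $0<\tilde\varepsilon\le1$,
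$$
\mathbb E R\ge\frac{2\tilde\varepsilon^2}{d(d+1)}\left(1-\frac{N\min\{4m/r,\ 6m\ell/(rd),\ r\}+2}{d}\right). \tag{9}
$$

By the comparison used for Eqn. (7), this implies the formal POVM bound of Ref. [3] for rank-one $O$, with the value $dc_2$ assigned there to its complexity term.

*Proof.* The proofs of Lemmas 1 and 2 apply unchanged, so it suffices to bound $J$. As before, the contributions of the $Nm$ shots add. Consider one shot, with state $\tau$, nonzero effects $M_y$ and probabilities $p_y=\operatorname{Tr}(M_y\tau)$. It contributes $\mathbb E\sum_y\sum_k|D_kp_y|^2/p_y$.

Eqn. (4) gives $D_kp_y=\langle e_k|\tau M_y-M_y\tau|e_1\rangle$. Writing $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, we have
$$
\begin{aligned}
\|\tau M_ye_1\|^2&\le\|\tau M_y^{1/2}\|_{\mathrm F}^2\,\|M_y^{1/2}e_1\|^2=\operatorname{Tr}(M_y\tau^2)\,(M_y)_{11},\\
\|M_y\tau e_1\|^2&\le\|M_y\|\,\|M_y^{1/2}\tau^{1/2}\|_{\mathrm F}^2\,\|\tau^{1/2}e_1\|^2=\|M_y\|\,p_y\,\tau_{11}.
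\end{aligned}
$$
By Lemma 4 and $\mathbb E\tau_{11}=1/d$, the contribution of the shot is at most
$$
2\kappa\sum_y(M_y)_{11}+\frac2d\sum_y\|M_y\|\le2\kappa+\frac{2\min\{\ell,d\}}d ,
$$
where we used $\sum_yM_y=\mathbb I$ and $\|M_y\|\le\min\{1,\operatorname{Tr}M_y\}$. Thus $J$ is at most the quantity (2), which proves the first assertion. Finally, $r\le d$ and $d\ge2$ give
$$
\frac Jd\le\frac{2Nm\,(2+\min\{\ell,d\})}{rd}\le N\min\left\{\frac{4m}r,\ \frac{6m\ell}{rd}\right\},
$$
and Eqn. (9) follows from Eqn. (8). ∎
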